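# Sample lengths for certifying irreversibility and entropy production in Gibbs measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an irreversible Gibbs measure on a full shift, with Hölder potential $\varphi$ of zero pressure, entropy $h$ and mean entropy production $\mathscr H$. We determine how long one trajectory must be to rule out all reversible sources with approximate memory $k$, as $k\to\infty$. Up to constant factors the answer is $\mathrm e^{-kP(\varphi+\varphi^r)/2}$, where $P$ is the pressure and $\varphi^r$ the reversed potential. This is the time scale on which a word of length $k$ and its reversal first both appear. Before that, a mixture of reversible sources reproduces the data up to a global reversal. For certifying the value of $\mathscr H$, among sources of approximate memory $k$ which also mix in time $k^4$, we prove an all-or-nothing transition at the length $\mathrm e^{(\mathscr H+h/2)k+o(k)}$.

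Keywords: entropy production, Gibbs measures, tests of reversibility, inverted repeats, sample complexity

## 1. Introduction

The mean entropy production of a stationary process is the relative entropy density between the process and its time reversal. In the Gibbsian description of non-equilibrium systems [11], it vanishes exactly for the reversible processes. An observer holding one finite trajectory thus faces two questions: is the source irreversible, and how much entropy does it produce?

Chazottes and Redig [7] approached both by comparing the times needed to see a word and its reversal. Maldonado [12] gave fluctuation bounds for their estimators at finite word length, and Cristadoro *et al* [9] proved consistency well beyond the Gibbsian case. These guarantees are either asymptotic for a fixed source or involve constants of the unknown source. The observer cannot use them to exclude a reversible source which happens to keep one direction for a very long time.

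Some prior hypothesis is needed to exclude such a source, and the usual one is a bound $k$ on the memory. It underlies the block estimators of [17], and [18] shows that choosing $k$ too small may overestimate the dissipation. For reversible Markov chains of a given order there are Bayesian methods [2, 10] and exact conditional tests [4]. To our knowledge, the sample length required as $k$ grows was not known for either question.

In this work we find it for every irreversible Gibbs measure $\mu$ with Hölder potential $\varphi$ on a full shift. Take $P(\varphi)=0$ and put $\gamma=-P(\varphi+\varphi^r)/2$.

* A sequential test, which involves no unknown constant, has a prescribed level under all reversible sources of approximate memory $k$, however slowly they mix. Under $\mu$ it stops after a time of order $\mathrm e^{\gamma k}$ (theorem 4.1).
* This order is optimal, even among tests designed for $\mu$. Until the sample contains a word of length $k$ together with its reversal, $\mu$ played in a random direction is reproduced by a mixture of such reversible sources, up to an exponentially small error (theorem 4.2).
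* Suppose that an estimator does not overestimate on sources of approximate memory $k$ which mix in time $k^4$. From $\mathrm e^{sk}$ symbols with $s<\mathscr H+h/2$, it must tend to zero under $\mu$. For $s>\mathscr H+h/2$, one such estimator tends to $\mathscr H$ (theorem 4.3).

The main work is in theorem 4.2. We first hide a random mark in rare words, an idea borrowed from undetectable watermarks [8]. We then create regeneration times by Nummelin's splitting [14]. Finally we remove one word from each mutually reversed pair and give its weight to the other, as in a randomized version of the Motzkin–Straus argument [13]. The test reverses the segment between a word and its reversal, a classical operation on Eulerian paths [16]. Its power comes from a second moment estimate of the kind used for long matches [3]. The estimator uses coincidence counts, as in distribution testing [1, 15].

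Section 2 fixes the setting. Section 3 introduces the test and the estimator. In section 4 we state and prove the results.

## 2. Setting and generalities

### 2.1. Gibbs measures

Let $A$ be a finite alphabet containing the letters $0,1$, and let $\Omega=A^{\mathbb Z}$. By a *Gibbs measure* we mean the equilibrium state of a Hölder potential on $\Omega$. We write $\mu(w)$ for the measure of the cylinder of a word $w$, and $\mu(v|u)=\mu(uv)/\mu(u)$. The reversal of $w$ is $\bar w$, and $\bar\mu(w)=\mu(\bar w)$. The measure is *reversible* if $\bar\mu=\mu$.

We use the following standard properties [5]. There are $K\ge1$, $\delta\in(0,1/|A|)$ and $\theta\in(0,1)$ such that, for all words $u,v$ and letters $a$,

$$K^{-1}\mu(u)\mu(v)\le\mu(uv)\le K\mu(u)\mu(v),\tag{1}$$

$$\delta\le\mu(a|u)\le1-\delta,\qquad|\log\mu(a|vu)-\log\mu(a|u)|\le C\theta^{|u|}.\tag{2}$$

By summation, (1) extends to events $E,F$ lying on opposite sides of any gap. If the gap has length $j$, then also

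$$\mu(E\cap F)=(1+O(\theta^j))\,\mu(E)\mu(F).\tag{3}$$

The positive constants $C,c$ may change from line to line. They depend on $\mu$ and on fixed auxiliary parameters, but never on $k$ or on the sample length $N$. We write $a\asymp b$ for $cb\le a\le Cb$. In estimates involving $\mu$ we take $k$ large.

### 2.2. Entropy production

The mean entropy production of a Gibbs measure $\nu$ is

$$\mathscr H(\nu)=\lim_{N\to\infty}\frac1N\sum_{w\in A^N}\nu(w)\log\frac{\nu(w)}{\nu(\bar w)}.$$

From now on $\mu$ is an irreversible Gibbs measure, with entropy $h$ and $\mathscr H=\mathscr H(\mu)>0$. Let $\varphi$ and $\varphi^r$ be potentials of zero pressure for $\mu$ and $\bar\mu$, and put

$$\gamma=-\tfrac12P(\varphi+\varphi^r),\qquad T_k=\mathrm e^{\gamma k}.$$

If $\mu_*$ is the Gibbs measure of $\varphi+\varphi^r$, the Gibbs property gives

$$\mu(w)\mu(\bar w)\asymp\mathrm e^{-2\gamma|w|}\mu_*(w).\tag{4}$$

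We choose $K,\delta,\theta$ to be valid for $\bar\mu$ and $\mu_*$ as well. By (2) and the variational principle, $0<\gamma\le(h+\mathscr H)/2$.

Birkhoff averages of a Hölder function deviate from their mean by a fixed amount with exponentially small probability [6]. A union bound then gives the following. Fix $\epsilon>0$ and a word $z$, and let $\#_z(y)$ be the number of occurrences of $z$ in $y$. With $\mu$-probability at least $1-C\mathrm e^{-cj}$, all subwords $y$ of $\omega_1^j$ satisfy

$$\big|\log\mu(y)+h|y|\big|\le\epsilon j,\quad\big|\log\mu(\bar y)+(h+\mathscr H)|y|\big|\le\epsilon j,\quad\big|\#_z(y)-\mu(z)|y|\big|\le\epsilon j.\tag{5}$$

### 2.3. Memory

We measure the dependence that survives across $k$ known symbols by

$$d_k(\nu)=\sup\left\{\left|\log\frac{\nu(uwv)\,\nu(w)}{\nu(uw)\,\nu(wv)}\right|:\ w\in A^k,\ u,v\text{ words}\right\}.$$

Thus $d_k(\nu)=0$ if and only if $\nu$ is Markov of order $k$. By *approximate memory $k$* we mean a given bound on $d_k$. Note that $d_k(\bar\nu)=d_k(\nu)$, and that $d_k(\mu)\le C\theta^k$ by (2).

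**Lemma 2.1.** *If $\nu$ is the Gibbs measure of $\sum_{j=k}^n\Psi_j(\omega_0^j)$, then $d_k(\nu)\le4\sum_{j>k}(j-k)\|\Psi_j\|_\infty$.*

**Proof.** Work in finite volume and condition on $k$ consecutive letters. Exactly $j-k$ translates of $\Psi_j$ involve letters on both sides of them. So the conditional law is a product measure tilted by $\mathrm e^V$, with $\|V\|_\infty\le\sum_j(j-k)\|\Psi_j\|_\infty$. Its density with respect to the product of its two marginals lies between $\mathrm e^{-4\|V\|_\infty}$ and $\mathrm e^{4\|V\|_\infty}$. Now let the volume grow. □

Let $\beta_\nu(j)$ be the total variation distance between the joint law of $(\omega_{-\infty}^0,\omega_{j+1}^\infty)$ and the product of its marginals. We define

$$\mathcal R_k(D)=\{\nu\text{ Gibbs}:\ \bar\nu=\nu,\ d_k(\nu)\le D\},$$

$$\mathcal G_k=\{\nu\text{ Gibbs}:\ d_k(\nu)\le1/k,\ \beta_\nu(k^4)\le\mathrm e^{-k^2}\}.$$

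Every Gibbs measure belongs to $\mathcal G_k$ for large $k$.

## 3. Testing irreversibility and estimating the entropy production

An *inverted repeat* consists of an occurrence of some $w\in A^k$ and an occurrence of $\bar w$. They may overlap or coincide. Let $\rho_k$ be the least $N$ such that $\omega_1^N$ contains an inverted repeat.

By (1) and (4), two given disjoint positions carry an inverted repeat with probability at most $CT_k^{-2}$. Two occurrences at a distance $d<k$ form a palindrome of length $k+d$, which has probability at most $C\mathrm e^{-\gamma(k+d)}$. Hence

$$\mu\{\rho_k\le N\}\le C\,(N/T_k+N^2/T_k^2).\tag{6}$$

**The test.** Let $k\ge2$, $\ell=k^2$ and $w_i(\omega)=\omega_{i+1}^{i+k}$. A pair $(i,j)$ is a *match* if $w_j=\overline{w_i}$. It is a *site* of $\omega_1^N$ if moreover $i$, $j-i$ and $N-j$ are at least $3\ell$. For a site, let $\omega^{ij}$ be obtained from $\omega$ by reversing the segment $\omega_{i+1}^{j+k}$. This leaves $w_i$ and $w_j$ unchanged. Let $\deg(i,j)\ge1$ be the number of matches $(i',j')$ of $\omega^{ij}$ with $|i'-i|<\ell$ and $|j'-j|<\ell$. Put

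$$R_N=\sum_{\text{sites of }\omega_1^N}\frac1{\deg(i,j)}.$$

Given a word $u$, the *current* of a word $y$ is $\#_u(y)-\#_{\bar u}(y)$. We say that $\omega_1^N$ is *$u$-oriented* if all its subwords of length $\ell$ have positive current. Let $\zeta_u(t)$ be the first $N$ such that $\omega_1^N$ is $u$-oriented and $R_N\ge t$. For $\alpha\in(0,1)$ and $D\ge0$, the test rejects reversibility at the time

$$\zeta=\min_{|u|\ge1}\ \zeta_u\big(\mathrm e^{4D}(2|A|)^{|u|}/\alpha\big).$$

**The estimator.** Fix $s>0$ and let $N=\lceil\mathrm e^{sk}\rceil$. A sequence of possibly randomized estimators $H_k(\omega_1^N)\ge0$ is *honest* if

$$\lim_{k\to\infty}\ \sup_{\nu\in\mathcal G_k}\nu\{H_k>\mathscr H(\nu)+\epsilon\}=0\quad\text{for every }\epsilon>0.$$

We define a particular sequence $\widehat H_k$. Let $\lambda$ be the stationary Markov measure of order $\lfloor\sqrt k\rfloor$ given by the cyclic word frequencies in the first half of the sample. We set $\widehat H_k=0$ unless all transition probabilities of $\lambda$ and $\bar\lambda$ are defined and at least $1/\log k$.

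From the second half, read one word of length $k+1$ after every $2k^4$ steps. Form two disjoint batches of these words, with independent Poisson sizes of mean $M=N/k^5$. Set $\widehat H_k=0$ if there are not enough words. Let $f_i(y)$ be the number of copies of $y$ in batch $i$, divided by $M\lambda(y)$. For $q\in\{\lambda,\bar\lambda\}$ put

$$S_q=\{y\in A^{k+1}:q(y)\le k^{-8}M^2\lambda(y)^2\},\qquad\widehat\chi_q=\sum_{y\in S_q}q(y)(f_1(y)-1)(f_2(y)-1).$$

We set $\widehat H_k=\mathscr H(\lambda)$ if $q(S_q)\ge1-1/k$ and $\widehat\chi_q\le2/k$ for both choices of $q$. Otherwise $\widehat H_k=0$.

## 4. Sample lengths for irreversibility and for the mean entropy production

The first result is a fluctuation bound which holds at all sample lengths simultaneously.

**Theorem 4.1.** *For all $k\ge2$, $D\ge0$, $t>0$, every word $u$ and every $\nu\in\mathcal R_k(D)$,*

$$\nu\{\zeta_u(t)<\infty\}\le\mathrm e^{4D}/t.$$

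*Consequently $\nu\{\zeta<\infty\}\le\alpha$. If $\mu$ is an irreversible Gibbs measure, then for all $N$,*

$$\mu\{\zeta>N\}\le C\mathrm e^{4D}\alpha^{-1}\big(T_k^2/N^2+\mathrm e^{-ck}\big).$$

The test waits for inverted repeats. Our main theorem shows that every test has to.

**Theorem 4.2.** *Let $\mu$ be an irreversible Gibbs measure. For every large $k$ there is a probability measure $\Pi_k$, supported on finitely many elements of $\mathcal R_k(C\theta^k)$, such that for every $N$ and every $E\subset A^N$,*

$$\frac{\mu+\bar\mu}2\big(E\cap\{\rho_k>N\}\big)\le\int\nu(E)\,\mathrm d\Pi_k(\nu)+C\mathrm e^{-ck}.$$

*If $\mu$ is Markov of some finite order, $\Pi_k$ can be supported on $\mathcal R_k(0)$.*

**Corollary 4.1.** *Let $\mu$ be an irreversible Gibbs measure, $D>0$ and $0<2\alpha<p<1$. As $k\to\infty$, the least $N$ for which some test has level $\alpha$ on $\mathcal R_k(D)$ and power at least $p$ at $\mu$ is of exact order $T_k$. If $\mu$ is Markov, this also holds for $D=0$.*

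Indeed, the upper bound is theorem 4.1. By theorem 4.2 the power of a test of level $\alpha$ is at most $2\alpha+\mu\{\rho_k\le N\}+C\mathrm e^{-ck}$, so (6) gives the lower bound.

Certifying any fixed positive amount of entropy production takes exponentially longer.

**Theorem 4.3.** *Let $\mu$ be an irreversible Gibbs measure, $s>0$ and $N=\lceil\mathrm e^{sk}\rceil$.*

*(a) If $s<\mathscr H+h/2$, every honest sequence of estimators tends to $0$ in $\mu$-probability.*

*(b) The sequence $\widehat H_k$ is honest. If $s>\mathscr H+h/2$, it tends to $\mathscr H$ in $\mu$-probability.*

**Remark 4.1.** The hitting-time estimator with word length $k$ reads $\mathrm e^{(\mathscr H+h)k+o(k)}$ symbols [7, 9]. So there are three distinct exponents, $\gamma<\mathscr H+h/2<\mathscr H+h$. For the walk on $\mathbb Z/3\mathbb Z$ with step probabilities $(p_+,p_0,p_-)$ one has $\mathrm e^{-2\gamma}=p_0^2+2p_+p_-$. For $(0.6,0.2,0.2)$ the three lengths are about $1.89^k$, $2.50^k$ and $4.01^k$. Note that $\gamma\to\infty$ as $p_+\to1$: strong driving can make irreversibility harder to certify.

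**Remark 4.2.** Theorems 4.1 and 4.2 put no condition on the mixing rate of the competing sources. Theorem 4.3(b) does use the one in $\mathcal G_k$. We do not treat the critical value $s=\mathscr H+h/2$.

### Proof of theorem 4.1

*The level.* Write a word with a site $(i,j)$ as $\omega=xwy\bar wx'$, where $w=w_i$. Up to a factor $\mathrm e^{\pm2D}$, its probability is

$$\frac{\nu(xw)\,\nu(wy\bar w)\,\nu(\bar wx')}{\nu(w)\,\nu(\bar w)}.$$

Reversibility gives $\nu(wy\bar w)=\nu(w\bar y\bar w)$, so $\nu(\omega)\le\mathrm e^{4D}\nu(\omega^{ij})$.

Fix $N$. For $\omega'\in A^N$, let $V(\omega')$ be the set of pairs $(i,j)$ such that $\omega'=\omega^{ij}$, where $\omega$ has $\zeta_u(t)\le N$ and $(i,j)$ is a site of $\omega_1^{\zeta_u(t)}$. The word $\omega$ is determined by $\omega'$ and $(i,j)$. Hence

$$t\,\nu\{\zeta_u(t)\le N\}\le\mathrm e^{4D}\sum_{\omega'}\nu(\omega')\sum_{(i,j)\in V(\omega')}\frac1{\deg(i,j)}.$$

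Let $(i,j)\in V(\omega')$. The subwords of $\omega'$ of length $\ell$ have positive current inside $[1,i]$, negative current inside $[i+1,j+k]$, and positive current on $[j+1,j+\ell]$. Let $(i',j')$ be another element of $V(\omega')$. If $i'\ge i+\ell$, the current on $[i+1,i+\ell]$ would have both signs, so by symmetry $|i-i'|<\ell$. The interval $[j+1,j+\ell]$ then shows in the same way that $|j-j'|<\ell$. Thus $\deg(i,j)\ge|V(\omega')|$, and the inner sum is at most one. Letting $N\to\infty$ gives the first bound, and summing over $u$ gives the second.

*The power.* We may assume $T_k\le N\le T_k^2$. Put $\Theta=N^2/T_k^2$ and choose $u$ with $\mu(u)>\mu(\bar u)$. By (5), the sample is $u$-oriented with probability at least $1-CN\mathrm e^{-ck^2}$.

Under $\mu_*$, the quantity $k^{-1}\log(\mu(w)/\mu(\bar w))$ converges in probability to a constant. This constant is zero, because $\mu_*(w)\asymp\mu_*(\bar w)$ by (4). Also $\mu(w)\mu(\bar w)\le CT_k^{-2}(1-\delta)^k$. So for small $c_0>0$ the set

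$$\mathcal T=\{w\in A^k:\ \max(\mu(w),\mu(\bar w))\le\mathrm e^{-c_0k}/T_k\}$$

satisfies $Q:=\sum_{w\in\mathcal T}\mu(w)\mu(\bar w)\asymp T_k^{-2}$. Let $X$ count the sites with $i\in[N/5,2N/5]$, $j\in[3N/5,4N/5]$ and $w_i\in\mathcal T$. Let $X'$ be the sum of their degrees. Then $\mathbb EX\asymp\Theta$.

Condition on such a site and on $w_i$. By (1), the joint law of the four flanking words of length $\ell$ is at most $C$ times the product of their $\mu$-laws. Let $|d|,|d'|<\ell$. A match at $(i+d,j+d')$, either in $\omega$ or in $\omega^{ij}$, prescribes $\min(k,\max(|d|,|d'|))$ consecutive letters of one flank in terms of $w_i$ and the other flanks. By (2), the probabilities of these matches have a bounded sum over $d,d'$. Therefore $\mathbb EX'\le C\Theta$, and the pairs of sites with both $|i-i'|<\ell$ and $|j-j'|<\ell$ contribute at most $C\Theta$ to $\mathbb EX^2$.

There are at most $C\ell N^3$ pairs for which exactly one of these two inequalities holds. Each has probability at most $CQ\mathrm e^{-c_0k}/T_k$. By (3), each remaining pair has probability $(1+O(\theta^{\ell-k}))Q^2$. Hence

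$$\operatorname{Var}X\le C\Theta+C\Theta^2\mathrm e^{-ck}.$$

By the Cauchy–Schwarz inequality, $R_N\ge X^2/X'$ when $X>0$. For $t\ge1$ we conclude that

$$\mu\{R_N<t\}\le\mu\{X<\tfrac12\mathbb EX\}+\mu\{X'>(\mathbb EX)^2/4t\}\le Ct/\Theta+C\mathrm e^{-ck}.\qquad\square$$

### Proof of theorem 4.2

We shall build a random stationary chain which imitates $\mu$ but never uses both a word of length $k$ and its reversal. Such a chain can be joined to its own reversal without increasing the memory.

Steps 1 and 2 work for any fixed $s\in(0,\mathscr H+h/2)$ and all small $\eta>0$, and they will be used again for theorem 4.3. In the present proof we take $s=\gamma+\eta$. Put

$$N_*=\lceil\mathrm e^{sk}\rceil,\qquad r=\lfloor\eta k\rfloor,\qquad m=k-r,\qquad n=C_0k,$$

where the integer $C_0\ge2$ is such that $N_*\theta^n\le\mathrm e^{-k}$. A *state* is a word $x\in A^n$, and its *window* is its suffix of length $k$. The kernel $P_0(a|x)=\mu(a|x)$ defines a Markov chain on states which preserves $\mu$. By (2), $P_0(u|x)=(1+O(\mathrm e^{-k}))\mu(u|x)$ whenever $|u|\le4N_*$.

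**Step 1. Removing most reversed typical words.** Let

$$W=\big\{y\in A^m:\ \mu(y)\le\mathrm e^{-(h+\mathscr H-\eta)m},\ \ \mu(y)\le\mathrm e^{-(\mathscr H-\eta)m}\mu(\bar y)\big\}.$$

Then $\mu(W)\le\mathrm e^{-(\mathscr H-\eta)m}$. Two given disjoint positions carry the same word of $W$ with probability at most $K\mu(W)\max_W\mu$. For positions at a distance $d<m$, the first $d$ letters determine the word, so the probability is at most $K\max_W\mu$. For small $\eta$, the probability that some word of $W$ appears twice among $5N_*$ letters is therefore at most

$$CN_*^2\,\mathrm e^{-(h+2\mathscr H-2\eta)m}+CN_*m\,\mathrm e^{-(h+\mathscr H-\eta)m}\le C\mathrm e^{-ck}.\tag{7}$$

Let $z=0^{b-1}1$, where $b$ is a large constant chosen below. Independently for each $y\in W$ ending in $z$, we *freeze* $y$ to the letter $a$ with probability $\delta/2$ for each $a\in A$, and otherwise leave it *free*. If the state $x$ ends in such a $y$, put

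$$P_1(a|x)=\begin{cases}\mathbf 1\{a=a'\}&\text{if }y\text{ is frozen to }a',\\[4pt]\dfrac{P_0(a|x)-\delta/2}{1-|A|\delta/2}&\text{if }y\text{ is free.}\end{cases}$$

At all other states put $P_1=P_0$. Then $\mathbb EP_1=P_0$ and $P_1\le P_0/\delta$. Along any path, modified steps are at least $b$ apart. By (2),

$$P_1(u|x)\le2P_1(u|x')\quad\text{for all words }u,\text{ if }x,x'\text{ have the same window.}\tag{8}$$

A word of length $k$ is *dead* if it contains $ya$ with $y$ frozen to a letter other than $a$. We need three subsets of $A^k$.

* $U_0$ consists of the palindromes and of the words $w$ with a period at most $4r$ and $\mu(w)\le\mu(\bar w)$.
* $U$ consists of the non-palindromic words $w$ with no period at most $4r$ such that neither $w$ nor $\bar w$ is dead.
* $B$ consists of the words $w$ such that $w\in U_0$, or $w$ contains a word of $W$, or $\bar w$ is not dead.

Note that $U\cup U_0\subset B$, and that $P_1=P_0$ when the window is outside $B$. For each $v\in U$ fix a state $x_v$ with window $v$.

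**Lemma 4.1.** *If $b$ is large, then with probability at least $1-C\mathrm e^{-ck}$ the freezing has the following properties.*

*(i) $\mu(B)\le\mathrm e^{-ck}$.*

*(ii) Under $P_1$, from any state and for any $t\ge2k$, the window at time $t$ lies in $B$ with probability at most $\mathrm e^{-ck}$.*

*(iii) $\sum_{v\in U}\sum_{t=1}^{k^3}P_1(\text{the window at time }t\text{ is }v\mid x_v)\le\mathrm e^{-ck}$.*

**Proof.** Let $u\in A^j$ with $4r<j\le2k$. Let $v(u)$ be the last $k$ letters of $\cdots uuu$, and call $u$ *exceptional* if $\cdots uuu$ contains a word of $W$. A subword of $\cdots uuu$ of length at most $k$ is made of at most $2+1/\eta$ subwords of $u$. So by (1) and (5), for $u$ outside a set of measure $C\mathrm e^{-c_1k}$, every subword $y$ of length $m$ has $\bar y\in W$, and hence $y\notin W$. The constant $c_1$ does not depend on $b$. We fix $b$ with $\delta^{-2/b}\le\mathrm e^{c_1/2}$.

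Consider the $r$ subwords of length $m$ of $\overline{v(u)}$ which are followed by a letter. Outside a further set of measure $C\mathrm e^{-ck}$, at least $cr$ of them end in $z$, by (5), and they are distinct. Indeed, if two of them coincide, then $u$ has a subword of length $2r$ with a period at most $r$, which has probability at most $Ck^2(1-\delta)^r$. For the remaining $u$, the word $\overline{v(u)}$ is dead with probability at least $1-(1-\delta/2)^{cr}$. By Markov's inequality, with probability at least $1-C\mathrm e^{-ck}$,

$$\mu\{u\in A^j:\ \overline{v(u)}\text{ is not dead}\}\le\mathrm e^{-ck}\quad\text{for all }4r<j\le2k.\tag{9}$$

Since $\mu(U_0)\le C\mathrm e^{-ck}$, the case $j=2k$ gives (i).

From any state, a given word $u$ of length at most $2k$ is emitted with probability at most $C\delta^{-2k/b}\mu(u)$. So exceptional words contribute at most $C\mathrm e^{-c_1k/2}$ for each $t$ below.

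Let $t\ge2k$. If the last $2k$ letters are not exceptional, then the last $k$ letters are emitted according to $P_0$. They form a given word $v$ in this way with probability at most $C\mu(v)$. These bounds are uniform in the initial state. Summing over $v\in B$ gives (ii), and it also bounds the terms $t\ge2k$ of (iii).

Let $t<2k$. A return to $v\in U$ by emitting $u\in A^t$ forces $t>4r$ and $v=v(u)$. If $u$ is not exceptional, it is emitted according to $P_0$, with probability at most $C\mu(u)$. Now (9) completes the proof of (iii). □

We call the freezing *good* if (i)–(iii) hold.

**Step 2. Regeneration.** Fix a good freezing and put $L=2n$. Let $G$ be the set of states $x$ such that, given $\omega_1^n=x$, a word of $B$ occurs in $\omega_{-2L}^{n+2L}$ with $\mu$-probability at most $1/(4K^2)$. By (i), $\mu(G)\ge1-C\mathrm e^{-ck}$. Put $\pi=\mu(\cdot\,|G)$.

Let $F_t(x,x')$ be the $P_1$-probability of going from $x$ to $x'$ in $t$ steps with all windows outside $B$. For $x,x'\in G$ and $L\le t\le2L$ we claim that

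$$\kappa\,\pi(x')\le F_t(x,x')\le2K\pi(x'),\qquad\kappa=1/(8K).\tag{10}$$

By (1), the words $xux'$ with $|u|=t-n$ have total measure between $K^{-1}\mu(x)\mu(x')$ and $K\mu(x)\mu(x')$. Each window lies in $xu$ or in $ux'$. The words with a window from $B$ in a given one of these two parts have measure at most $\mu(x)\mu(x')/(4K)$. On the remaining words $P_1=P_0$, and (10) follows.

We attach a clock to the chain. It is reset to $0$ whenever the window is in $B$, and otherwise it advances by one. When it reaches $2L$, let $x'$ be the present state and $x$ the state $L$ steps earlier. We then toss a coin with success probability

$$\kappa\,\mathbf 1_G(x)\,\pi(x')/F_L(x,x').$$

A success is a *regeneration* and resets the clock to $0$. After a failure the clock is put back to $L$. The coin probabilities depend only on letters emitted since the last reset.

When the clock shows $L$ at a state $x$, the chain regenerates $L$ steps later at $x'$ with probability $\kappa\mathbf 1_G(x)\pi(x')$. Call the last $L$ steps before a regeneration a *bridge*, and the path from a regeneration to the start of the next bridge a *tour*. The tours are independent with a common law $p$. Given the tours, the bridges are independent, with laws determined by their endpoints. We write $|\tau|$ for the duration of a tour $\tau$ plus $L$, and $\langle p\rangle=\sum_\tau|\tau|p(\tau)$.

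Start from any state and clock value. With probability $1-o(1)$, no window lies in $B$ during $[2k,6L]$ and all states during $[L,6L]$ lie in $G$. This follows from (ii), and from the fact that $n$ steps of $P_0$ end outside $G$ with probability at most $C\mu(G^c)$. On this event a regeneration occurs by time $6L$ with probability at least $\kappa/(2K)$. Using also (10), we obtain

$$P_1(\text{no regeneration in }t\text{ steps})\le C\mathrm e^{-ct/k},\qquad P_1^{2L}(x,\cdot)\ge\kappa\pi/2.\tag{11}$$

In particular $P_1$ has a unique stationary law $\mu_1$, which it approaches at the rate $C\mathrm e^{-ct/k}$.

Now start the chain from $\mu$ and average over all freezings. A path on which no word of $W$ is repeated receives exactly its $P_0$-probability. Run the chain for $k^3+3N_*$ steps, discard the first $k^3$, and use (7), (11) and lemma 4.1. This gives

$$\big\|\mathbb E[\mu_1\mid\text{good}]-\mu\big\|_{\rm TV}\le C\mathrm e^{-ck}\quad\text{on }3N_*\text{ consecutive letters.}\tag{12}$$

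**Step 3. Keeping one word of each pair.** Keep a good freezing fixed. We consider weights $\xi:A^k\to[0,\infty)$ which vanish on $U_0$ and equal $1$ outside $U\cup U_0$. Initially $\xi=1$ on $U$. Let $p_\xi(\tau)$ be $p(\tau)$ times the product of $\xi$ over the successive windows of $\tau$.

A *loop* at $v\in U$ is a word $u$ whose emission from $x_v$ ends with the first return to the window $v$. Its weight $p_\xi(u)$ is the $P_1$-probability of emitting it without regeneration, times the product of $\xi$ over its windows at times $1,\dots,|u|$. A tour or a loop is *simple* if no word of $U$ appears twice among these windows. Put

$$\Gamma_v=\sum_{\substack{\text{simple loops}\\u\text{ at }v}}p_\xi(u)\,\mathrm e^{|u|/k^3},\qquad Y=\sum_{\substack{\text{simple tours}\\\tau\text{ meeting }B}}p_\xi(\tau)\,\mathrm e^{|\tau|/k^3},\qquad\Phi=Y+\sum_{v\in U}\Gamma_v.$$

For the initial weights, paths longer than $k^3$ contribute at most $C|A|^k\mathrm e^{-ck^2}$ to $\Phi$, by (11). Shorter loops are controlled by (iii). A tour follows $P_0$ until it meets $B$, so it meets $B$ within $k^3$ steps with probability at most $Ck^3\mu(B)$. Thus initially $\Phi\le\varepsilon^2$, where $\varepsilon=\mathrm e^{-ck}$.

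Suppose that a tour or a loop visits some $v\in U$ twice. Cutting out the loop $u$ between two consecutive visits leaves a shorter path of the same kind. The clock is reset at both visits, so the remaining coin probabilities do not change. Applying (8) twice,

$$p_\xi(\text{path})\le4\,p_\xi(\text{shorter path})\,p_\xi(u).\tag{13}$$

If we cut at the first repetition, the loop is simple. The original path is then recovered by inserting this loop at the first visit to its base point. Iterating gives a geometric series of ratio at most $4\Phi$. So whenever $\Phi\le1/8$,

$$\sum_{\text{all loops }u\text{ at }v}p_\xi(u)\le2\Gamma_v,\qquad\sum_{\text{all tours }\tau\text{ meeting }B}p_\xi(\tau)\,\mathrm e^{|\tau|/k^3}\le2Y.\tag{14}$$

Call a finite list of tours *admissible* if its windows avoid $U_0$ and include no pair $v,\bar v$.

**Lemma 4.2.** *There is a random weight $\xi$, taking finitely many values, with the following properties.*

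*(i) One always has $\sum_\tau p_\xi(\tau)\le1$.*

*(ii) Every admissible list satisfies $\prod_ip(\tau_i)\le\mathrm e^{9\varepsilon}\,\mathbb E\prod_ip_\xi(\tau_i)$.*

*(iii) With probability at least $1-9\varepsilon$, one has $\Phi\le\varepsilon$ and $\xi(v)\xi(\bar v)=0$ for all $v\in U$.*

**Proof.** We treat the pairs $\{v,\bar v\}\subset U$ one at a time, in a fixed order. We also update a number $Z$, initially $1$. We abort as soon as $\Phi>\varepsilon$ or $\log Z>\varepsilon$.

At the turn of $\{v,\bar v\}$, let $M_i$ be the current $p_\xi$-mass of the tours which visit $v$ exactly $i$ times and avoid $\bar v$. Put $M=\sum_{i\ge1}M_i$ and $q=8\Gamma_v$. Define $\bar M$ and $\bar q$ symmetrically. If $M=0$, we just set $\xi(v)=0$. If $M>0=\bar M$, we just set $\xi(\bar v)=0$. Otherwise put

$$f=q+(1-q)\frac M{M+\bar M},\qquad\bar f=\bar q+(1-\bar q)\frac{\bar M}{M+\bar M},$$

so that $1\le f+\bar f\le1+q+\bar q$. We multiply $Z$ by $f+\bar f$ and set

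$$(\xi(v),\xi(\bar v))=\begin{cases}(1/f,\ 0)&\text{with probability }f/(f+\bar f),\\(0,\ 1/\bar f)&\text{with probability }\bar f/(f+\bar f).\end{cases}$$

By (13) and (14), $M_{i+1}\le qM_i$. So the law $(M_i/M)_{i\ge1}$ is stochastically dominated by the geometric law $(1-q)q^{i-1}$. Since $q<f\le1$,

$$\sum_{i\ge1}M_if^{-i}\le M\,\frac{1-q}{f-q}=M+\bar M.$$

The same holds for $\bar v$. Hence the total mass of tours never increases, which proves (i).

In one turn, the weight of a simple tour or loop is multiplied by a factor of mean $1$, $1/(f+\bar f)$ or $0$. So $\Phi$ and each $\Gamma_v$ are nonnegative supermartingales. The probability that $\Phi$ ever exceeds $\varepsilon$ is at most $\varepsilon$. Also $\mathbb E\log Z\le8\varepsilon^2$, because each turn adds at most $8(\Gamma_v+\Gamma_{\bar v})$ to $\log Z$. This proves (iii). Moreover $\log Z\le9\varepsilon$ always.

Consider an admissible list which visits $v$ exactly $i\ge1$ times. It avoids $\bar v$. If $M=0$, its weight is already zero. In a random turn, $Z\prod p_\xi$ is multiplied by a factor of mean $f^{1-i}\ge1$. The same applies to $\bar v$, and in all other cases $Z\prod p_\xi$ does not decrease. So this quantity is a submartingale, which proves (ii). □

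We call $\xi$ *successful* if it has the properties in lemma 4.2(iii).

**Step 4. A stationary chain.** For a successful $\xi$, consider the matrix

$$P_\xi(x,x')=P_1(x,x')\,\xi(\text{window of }x').$$

By (10), $G$ lies in one irreducible class of $P_\xi$. Let $\Lambda$ and $g$ be the Perron eigenvalue and right eigenvector on this class. Let $\nu^+$ be the stationary chain with transitions $P_\xi(x,x')g(x')/(\Lambda g(x))$.

Run the same clock and coins along $\nu^+$. From any state the chain can reach $G$. By (10) it can then avoid $B$, be in $G$ when the clock shows $L$, and regenerate. So regenerations recur with finite mean spacing. The state at a regeneration has law proportional to $\pi g$, and the factors $g$ telescope. Therefore the tours are independent with law

$$p^+(\tau)=p_\xi(\tau)\,\Lambda^{-|\tau|},$$

and the bridges have the same conditional laws as under $\mu_1$.

Since $p^+$ has mass one, lemma 4.2(i) gives $\Lambda\le1$, that is, $p^+\ge p_\xi$. The tours avoiding $B$ have $p_\xi=p$ and total mass at least $1-C\mathrm e^{-ck}$, so $\Lambda\ge1-C\mathrm e^{-ck}$. Using (11) for these tours and (14) for the others,

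$$\langle p^+\rangle\le\sum_\tau|\tau|\,p(\tau)\Lambda^{-|\tau|}+Ck^3Y\le\langle p\rangle+C\mathrm e^{-ck}.\tag{15}$$

Let $N\le N_*$. A *configuration* consists of the tour $\tau_0$ which, together with its bridge, covers time $0$, the position of time $0$ in it, and the following tours $\tau_1,\dots,\tau_I$, up to the first one which starts after time $N$. By renewal theory, its probabilities under $\mu_1$ and $\nu^+$ are

$$\langle p\rangle^{-1}\prod_{i=0}^Ip(\tau_i)\qquad\text{and}\qquad\langle p^+\rangle^{-1}\prod_{i=0}^Ip^+(\tau_i).$$

Given the configuration, $\omega_1^N$ has the same law under both measures.

Let $\mathcal A$ be the event that $\tau_0$ avoids $B$ and that $\tau_1,\dots,\tau_I$ is admissible. We apply lemma 4.2(ii) to this list and sum over configurations. For successful $\xi$ we use $p^+\ge p_\xi$ and (15). For the other $\xi$ we use that the numbers $\langle p\rangle^{-1}p(\tau_0)\prod_{i\ge1}p_\xi(\tau_i)$ sum to at most one, by lemma 4.2(i). For $E\subset A^N$ this gives

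$$\mu_1(E\cap\mathcal A)\le\mathbb E[\nu^+(E);\ \xi\text{ successful}]+C\mathrm e^{-ck}.\tag{16}$$

Let $\mathcal A'$ be the event that no word of $B$ occurs in $[-2k^3,2k^3]$, and that neither a word of $U_0$ nor an inverted repeat occurs in $[-2k^3,N+2k^3]$. By (11), all the tours involved have $|\tau|\le k^3$, except with probability $CN_*\mathrm e^{-ck^2}$. So we may replace $\mathcal A$ by $\mathcal A'$ in (16). We then average over good freezings and use (12) to replace $\mu_1$ by $\mu$.

By (4), each periodic word of $U_0$ has measure at most $CT_k^{-1}(1-\delta)^{k/2}$. Arguing as for (6) near the ends of the interval,

$$\mu(\{\rho_k>N\}\setminus\mathcal A')\le Ck^3\Big(\mu(B)+\frac1{T_k}+\frac{N_*}{T_k^2}\Big)+C|A|^{4r}(1-\delta)^{k/2}\frac{N_*}{T_k}.$$

Since $N_*\asymp T_k\mathrm e^{\eta k}$, this is at most $C\mathrm e^{-ck}$ for small $\eta$. Therefore

$$\mu(E\cap\{\rho_k>N\})\le\mathbb E[\nu^+(E)\mid\text{good and successful}]+C\mathrm e^{-ck}.\tag{17}$$

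**Step 5. Symmetrization.** Let $\Sigma$ be the support of $\nu^+$ and $\bar\Sigma$ its reversal. Whether a step has positive $P_\xi$-weight depends only on the new window. So $\Sigma$ is an irreducible subshift of finite type, determined by its words of length $k+1$. Its words of length $k$ are not dead and have positive weight. By the definitions of $U_0$ and $U$ and by lemma 4.2(iii), *no word of length $k$ occurs in both $\Sigma$ and $\bar\Sigma$*.

On $\Sigma$, regard $\log P_\xi$ as a function of the last $n+1$ letters. By (2), for $j\ge k$ it oscillates by at most $C\theta^j$ when the last $j+1$ letters are fixed. So it is a telescoping sum $\sum_{j=k}^n\Delta_j$, where $\Delta_j$ depends on the last $j+1$ letters and $\|\Delta_j\|_\infty\le C\theta^j$ for $j>k$. If $\mu$ is Markov of order at most $k$, we can take $\Delta_j=0$ for $j>k$.

For the words $u\in A^{j+1}$ occurring in $\Sigma$, put $\Psi_j(u)=\Psi_j(\bar u)=\Delta_j(u)$. This is consistent, because $\bar u$ does not occur in $\Sigma$. On all other words put $\Psi_k=-t$, and $\Psi_j=0$ for $j>k$. Let $\nu_t$ be the Gibbs measure of $\sum_j\Psi_j$. Each $\Psi_j$ is invariant under reversal, so $\nu_t$ is reversible by uniqueness of the equilibrium state. Lemma 2.1 gives $\nu_t\in\mathcal R_k(C\theta^k)$, and $\nu_t\in\mathcal R_k(0)$ in the Markov case.

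Let $t\to\infty$. The pressure stays at least $\log\Lambda$, so every limit point of $\nu_t$ is supported on $\Sigma\cup\bar\Sigma$. By upper semicontinuity of the entropy, it is an equilibrium state there. The unique equilibrium states on $\Sigma$ and $\bar\Sigma$ are $\nu^+$ and $\overline{\nu^+}$. The limit point is reversible, so it equals $(\nu^++\overline{\nu^+})/2$.

Choose $t$ such that $\nu_t$ is within $\mathrm e^{-k}$ of this limit in total variation on $N_*$ letters. Let $\Pi_k$ be the law of $\nu_t$, given that the freezing is good and $\xi$ is successful. For $N\le N_*$, the theorem follows from (17) applied to $E$ and to its reversal. For $N>N_*$, we have $\rho_k\le\zeta$, so theorem 4.1 gives $\mu\{\rho_k>N\}\le C\mathrm e^{-ck}$. The event $\{\rho_k>N\}$ is invariant under reversal, so the inequality holds in this case too. □

### Proof of theorem 4.3

*Part (a).* Carry out steps 1 and 2 above with the given $s$, so that $N_*=N$. Fix a good freezing, put $\varepsilon=\mathrm e^{-k^3}$, and define

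$$P_2(a|x)=\begin{cases}\bar\mu(a|x)&\text{if the window of }x\text{ is dead},\\(1-\varepsilon)P_1(a|x)+\varepsilon/|A|&\text{otherwise.}\end{cases}$$

This kernel is positive, so its stationary law $\nu$ is a Gibbs measure. Telescoping $\log P_2$ as in step 5 and using lemma 2.1 gives $d_k(\nu)\le C\theta^k$.

Dead windows never occur under $\mu_1$. So the chains $P_1$ and $P_2$, both started from $\mu_1$, can be coupled to agree for $t$ steps except with probability $t\varepsilon$. Also $P_2\ge\delta P_1$, so (11) gives $P_2^{2L}(x,\cdot)\ge\mathrm e^{-Ck}\pi$. It follows that

$$\|\nu-\mu_1\|_{\rm TV}\le(t+\mathrm e^{Ck})\,\varepsilon\quad\text{on }t\text{ consecutive letters.}\tag{18}$$

Both measures are Markov of order $n$, so their $\beta$-coefficients involve only $n$ letters on each side of the gap. Thus (11) and (18) give $\beta_\nu(k^4)\le C\mathrm e^{-ck^3}$, and $\nu\in\mathcal G_k$.

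The mean entropy production of $\nu$ is

$$\mathscr H(\nu)=\int\log\frac{P_2(\omega_{n+1}\mid\omega_1\cdots\omega_n)}{P_2(\omega_1\mid\omega_{n+1}\cdots\omega_2)}\,\mathrm d\nu.$$

Suppose that $\omega_1^{n+1}$ contains no word of $B$. Then the numerator is $(1+O(\varepsilon))\,\mu(\omega_1^{n+1})/\mu(\omega_1^n)$. The window in the denominator is dead, so the denominator is $\mu(\omega_1^{n+1})/\mu(\omega_2^{n+1})$. Up to $O(\varepsilon)$, the integrand is then $\log\mu(\omega_2^{n+1})-\log\mu(\omega_1^n)$, a function of $\nu$-mean zero. The remaining words have probability at most $C\mathrm e^{-ck}$, by lemma 4.1(ii) and (18). On them both functions are $O(k^3)$. Hence $\mathscr H(\nu)\le C\mathrm e^{-ck}$.

By (12) and (18), the average of these measures $\nu$ over good freezings is within $C\mathrm e^{-ck}$ of $\mu$ on $N$ letters. So an honest sequence satisfies, for every $\epsilon>0$,

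$$\mu\{H_k>2\epsilon\}\le\sup_{\nu\in\mathcal G_k}\nu\{H_k>\mathscr H(\nu)+\epsilon\}+C\mathrm e^{-ck}\longrightarrow0.$$

*Part (b).* Let the sample have law $\nu\in\mathcal G_k$. Up to an error $N\mathrm e^{-k^2}$ in total variation, the words read from the second half are independent of each other and of $\lambda$. The probability that there are too few of them tends to zero. So we may condition on $\lambda$ and treat the counts in the two batches as independent Poisson variables of means $M\nu(y)$.

Put $f=\nu/\lambda$ on $A^{k+1}$ and $\chi_q=\sum_{S_q}q\,(f-1)^2$. Then $\widehat\chi_q$ has mean $\chi_q$. On $S_q$ one has

$$\operatorname{Var}f_i=\frac f{M\lambda}\le\frac{f}{k^4\sqrt q},\qquad\sqrt q\,f\le1+\sqrt{\chi_q}.$$

Therefore

$$\operatorname{Var}\widehat\chi_q\le k^{-8}\sum_{S_q}qf^2+2k^{-4}\sum_{S_q}q^{3/2}f\,(f-1)^2\le Ck^{-4}(1+\chi_q)^2,$$

with an absolute constant $C$. With probability $1-o(1)$, uniformly in $\nu$,

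$$|\widehat\chi_q-\chi_q|\le(1+\chi_q)/k\quad\text{for both }q.\tag{19}$$

Suppose that (19) holds and that all the checks in the definition of $\widehat H_k$ are passed. Then $\chi_q\le4/k$, so $q\{|f-1|>k^{-1/3}\}\le5k^{-1/3}$ for both $q$. Call $w\in A^k$ *accurate* if, for every letter $a$, both $\nu(wa)/\lambda(wa)$ and $\bar\nu(wa)/\bar\lambda(wa)$ are within $k^{-1/3}$ of one. The transitions of $\bar\lambda$ are at least $1/\log k$, so the inaccurate words have $\bar\lambda$-measure at most $10k^{-1/3}\log k$.

By the definition of $d_k$,

$$\Big|\,\mathscr H(\nu)-\sum_{w\in A^k}\bar\nu(w)\sum_a\bar\nu(a|w)\log\frac{\bar\nu(a|w)}{\nu(a|w)}\Big|\le2d_k(\nu).\tag{20}$$

The same formula holds for $\lambda$ with no error. The inner sums are nonnegative, and for $\lambda$ they are at most $\log\log k$. For an accurate $w$, the terms for $\nu$ and $\lambda$ differ by $O(k^{-1/3}\log\log k)\,\bar\lambda(w)$. Discarding the inaccurate words gives $\mathscr H(\nu)\ge\mathscr H(\lambda)-o(1)$, uniformly in $\nu$. So $\widehat H_k$ is honest.

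Finally let $\nu=\mu$ and $s>\mathscr H+h/2$. Words of length $\lfloor\sqrt k\rfloor+1$ have measure at least $\mathrm e^{-C\sqrt k}$. By (3) and Chebyshev's inequality, with probability $1-o(1)$ all their empirical frequencies have relative error at most $\mathrm e^{-ck}$. Then (2) gives $\lambda/\mu=1+O(k\theta^{\sqrt k})$ on $A^{k+1}$. So the transitions of $\lambda$ and $\bar\lambda$ pass their check, $\widehat\chi_q\le2/k$ by (19), and $\mathscr H(\lambda)\to\mathscr H$ by (20).

It remains to check the sets $S_q$. By (5), outside a set of exponentially small $\bar\lambda$-measure, $-k^{-1}\log\bar\lambda(y)$ is close to $h$ and $-k^{-1}\log\lambda(y)$ is close to $h+\mathscr H$. Such a word $y$ lies in $S_{\bar\lambda}$, because $-h<2s-2(h+\mathscr H)$. In the same way $\lambda(S_\lambda)\ge1-C\mathrm e^{-ck}$, because $-h<2s-2h$. Thus $\widehat H_k=\mathscr H(\lambda)$ with probability tending to one. □

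## References

[1] Acharya J, Daskalakis C and Kamath G 2015 Optimal testing for properties of distributions *Advances in Neural Information Processing Systems* **28**

[2] Bacallado S 2011 Bayesian analysis of variable-order, reversible Markov chains *Ann. Stat.* **39** 838–64

[3] Barros V, Liao L and Rousseau J 2019 On the shortest distance between orbits and the longest common substring problem *Adv. Math.* **344** 311–39

[4] Besag J and Mondal D 2013 Exact goodness-of-fit tests for Markov chains *Biometrics* **69** 488–96

[5] Bowen R 2008 *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms* (*Lecture Notes in Mathematics* vol 470) revised edn (Berlin: Springer)

[6] Chazottes J-R and Maldonado C 2011 Concentration bounds for entropy estimation of one-dimensional Gibbs measures *Nonlinearity* **24** 2371

[7] Chazottes J-R and Redig F 2005 Testing the irreversibility of a Gibbsian process via hitting and return times *Nonlinearity* **18** 2477–89

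[8] Christ M, Gunn S and Zamir O 2024 Undetectable watermarks for language models *Proc. 37th Conf. on Learning Theory*

[9] Cristadoro G, Degli Esposti M, Jakšić V and Raquépas R 2022 Recurrence times, waiting times and universal entropy production estimators arXiv:2209.09716

[10] Diaconis P and Rolles S W W 2006 Bayesian analysis for reversible Markov chains *Ann. Stat.* **34** 1270–92

[11] Maes C 1999 The fluctuation theorem as a Gibbs property *J. Stat. Phys.* **95** 367–92

[12] Maldonado C 2015 Fluctuation bounds for entropy production estimators in Gibbs measures *J. Phys. A: Math. Theor.* **48** 045003

[13] Motzkin T S and Straus E G 1965 Maxima for graphs and a new proof of a theorem of Turán *Can. J. Math.* **17** 533–40

[14] Nummelin E 1978 A splitting technique for Harris recurrent Markov chains *Z. Wahrscheinlichkeitstheor. Verwandte Geb.* **43** 309–18

[15] Paninski L 2008 A coincidence-based test for uniformity given very sparsely sampled discrete data *IEEE Trans. Inf. Theory* **54** 4750–5

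[16] Pevzner P A 1995 DNA physical mapping and alternating Eulerian cycles in colored graphs *Algorithmica* **13** 77–105

[17] Roldán É and Parrondo J M R 2012 Entropy production and Kullback–Leibler divergence between stationary trajectories of discrete systems *Phys. Rev.* E **85** 031129

[18] Schwarz T, Kolomeisky A B and Godec A 2024 Consistent time reversal and reliable and accurate inference in the presence of memory arXiv:2410.11819
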